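\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of Matching Second Order Bounds for the Energy Harvesting AWGN Channel with Infinite Buffer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gaussian channel whose transmitter stores i.i.d.\ energy arrivals of finite variance in an infinite buffer. We give a short proof of the finite blocklength bounds of Shenoy and Sharma for this channel. Our code has no silent saving phase and no outage event. It attains the second order term of their converse, so the gap between their two bounds closes. Their converse with remainder $\frac12\log n+O(1)$ is proved for arrivals with a finite third moment. The original proof uses this assumption without stating it, and we show by an example that it cannot be dropped.
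\end{abstract}

\section{Introduction}
A code of length $n$ with a prescribed probability of error generally operates at some distance from capacity. For the additive white Gaussian noise (AWGN) channel, the logarithm of the largest code size is $nC+\sqrt{nV}\Phi^{-1}(\varepsilon)+O(\log n)$, where $C$ is the capacity and $V$ is called the dispersion \cite{Hay,PPV}. An energy harvesting (EH) transmitter has a further difficulty. Its energy arrives at random during the transmission and cannot be spent before it arrives.

The capacity of the EH-AWGN channel with infinite buffer was found by Ozel and Ulukus \cite{OU} and by Rajesh, Sharma and Viswanath \cite{RSV}. Most finite blocklength results use the save and transmit scheme of \cite{OU}, in which the transmitter first stays silent to charge its buffer. With this scheme, Fong, Tan and Yang \cite{FTY} obtained a backoff of order $\sqrt{n\log n}$. Shenoy and Sharma \cite[Theorem 1]{SS} proved achievability and converse bounds whose second order terms are both of order $\sqrt n$, with different coefficients. Fong, Tan and \"Ozg\"ur \cite{FTO} improved the dependence of the lower bound on $\varepsilon$, treated block arrivals, and gave a converse under a third moment assumption. Fong, Yang and Yener \cite{FYY} analyzed codes whose power is slightly below the mean arrival rate. We have not found matching second order bounds in the literature.

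\subsection{Main Contributions}
We reprove \cite[Theorem 1]{SS} from one identity for the information density, which serves both directions. The only outside results needed are the central limit theorem and, for the $\frac12\log n$ term of the converse, the Berry--Esseen theorem.

The main simplification is in the achievability part. Save and transmit tries to send the codeword exactly. Its analysis in \cite{SS} therefore controls a saving phase and an outage event, divides $\varepsilon$ between outage and noise, and corrects the blocklength for the silent slots. We only send a vector close to the codeword. The identity shows that the cost of doing so is governed by the squared distance between the two and by the energy left unspent. Both are $o(\sqrt n)$ for a simple encoder, and the usual random coding argument then applies. The resulting bound implies that of \cite{SS} and matches the converse to second order.

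The converse is a shortened form of the argument in \cite{SS}. A one line change of measure replaces the energy harvesting meta-converse, and a rotation replaces the computation with noncentral $\chi^2$ distributions. We also show that the third order term needs more than the finite variance assumed in \cite{SS}. That example is not used in the proof of the bounds. We do not consider the results of \cite{SS} on discrete channels and moderate deviations.

Several ingredients are borrowed. Transmitting slightly below the mean arrival rate appears in \cite{OU,RSV,FYY}, and truncating a symbol to the available energy in \cite{RSV}. Srivastava and Koksal \cite{SK} used the fact that small changes of power have only a quadratic cost, in the setting of utility maximization. The threshold decoder is Shannon's \cite{Sh}, and Lemma \ref{king} is Kingman's \cite{Ki}. The change of measure is the standard one (see \cite{VH}). The extra slot and the use of spherical symmetry in the converse are as in \cite{PPV,SS}.

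\section{Preliminaries}
\subsection{Basic notation}
Vectors in $\mathbb{R}^n$ are written in boldface, with inner product $\langle\cdot,\cdot\rangle$ and Euclidean norm $\|\cdot\|$. Logarithms are natural, $x^+=\max\{x,0\}$, and $\Phi$ is the standard normal distribution function. Implied constants may depend on $\varepsilon$, the noise variance and the law of the arrivals.

\subsection{Energy Harvesting AWGN channel}
The arrivals $E_1,E_2,\dots$ are i.i.d.\ and nonnegative, with mean $P>0$ and variance $\sigma_E^2<\infty$. The message $U$ is uniform on $\{1,\dots,M\}$ and independent of them. The input $X_k$ is a function of $U$ and $E_1,\dots,E_k$, and it must keep the buffer level nonnegative:
\begin{equation}
B_k:=\sum_{j=1}^k (E_j-X_j^2)\ge 0,\qquad 0\le k\le n. \label{buf}
\end{equation}
The decoder sees only $\mathbf Y=\mathbf X+\mathbf Z$, where the $Z_k$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of $(U,\mathbf E)$, and it outputs $\hat U$. Let $M^*(n,\varepsilon)$ be the largest $M$ for which some code of length $n$ has maximal probability of error $\max_u\Pr[\hat U\ne u\mid U=u]\le\varepsilon$. The constants of \cite{SS}, in nats, are
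\begin{align*}
C_{EG}&=\frac12\log\Big(1+\frac{P}{\sigma^2}\Big), & V_{EG2}&=\frac{\sigma_E^2+4\sigma^2P+2P^2}{4(P+\sigma^2)^2},\\
V_{EG}&=\frac{P}{P+\sigma^2}, & K_{\varepsilon,\lambda}&=\frac{2}{P}\sqrt{\frac{2P^2+\sigma_E^2}{(1-\lambda)\varepsilon}}.
\end{align*}

\begin{theo}\label{main}
Consider the above channel, with i.i.d.\ arrivals of mean $P>0$ and finite variance, and fix $0<\varepsilon<1$.
\begin{enumerate}
\item (Achievable bound) We have
\begin{equation}
\log M^*(n,\varepsilon)\ge nC_{EG}+\sqrt{nV_{EG2}}\,\Phi^{-1}(\varepsilon)-o(\sqrt n). \label{ach}
\end{equation}
Consequently, for all large $n$ and every $0<\lambda<1$,
\begin{equation}
\log M^*(n,\varepsilon)\ge nC_{EG}+\sqrt n\left[\sqrt{V_{EG}}\,\Phi^{-1}(\lambda\varepsilon)-K_{\varepsilon,\lambda}C_{EG}\right]. \label{achSS}
\end{equation}
\item (Converse bound) We have
\begin{equation}
\log M^*(n,\varepsilon)\le nC_{EG}+\sqrt{nV_{EG2}}\,\Phi^{-1}(\varepsilon)+o(\sqrt n). \label{conv}
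\end{equation}
If also $\E[E_1^3]<\infty$, then
\begin{equation}
\log M^*(n,\varepsilon)\le nC_{EG}+\sqrt{nV_{EG2}}\,\Phi^{-1}(\varepsilon)+\tfrac12\log n+O(1). \label{convSS}
\end{equation}
\end{enumerate}
\end{theo}

The bounds of \cite[Theorem 1]{SS} are \eqref{achSS}, weakened by a term $-\frac12\log n+O(1)$, and \eqref{convSS}. There \eqref{convSS} is stated under finite variance alone. Its proof, however, applies the Berry--Esseen theorem to variables that have a third moment only if $E_1$ does. The next result shows that the statement itself needs correcting.

\begin{theo}\label{counter}
Let $E_1$ have density proportional to $x^{-3}(\log x)^{-2}$ on $[2,\infty)$, and let $0<\varepsilon<1/2$. Then $\sigma_E^2<\infty$, but \eqref{convSS} fails: for some $c_0>0$ and all large $n$,
\[
\log M^*(n,\varepsilon)\ge nC_{EG}+\sqrt{nV_{EG2}}\,\Phi^{-1}(\varepsilon)+c_0\frac{\sqrt n}{\log n}.
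\]
\end{theo}

The two parts of Theorem \ref{main} are proved in Sections \ref{secach} and \ref{secconv}, and Theorem \ref{counter} in the Appendix. Dividing symbols by $\sigma$ and energies by $\sigma^2$ changes none of the four constants, so from now on $\sigma=1$.

\subsection{Information density}
Let $W(\cdot|\mathbf v)$ and $Q$ be the densities of $\mathcal N(\mathbf v,I)$ and $\mathcal N(\mathbf 0,(1+P)I)$ on $\mathbb R^n$, and put
\[
i(\mathbf v,\mathbf y)=\log\frac{W(\mathbf y|\mathbf v)}{Q(\mathbf y)}=nC_{EG}+\frac{\|\mathbf y\|^2}{2(1+P)}-\frac{\|\mathbf y-\mathbf v\|^2}{2}.
\]
Suppose the codeword is $\mathbf v$ but $\mathbf x=\mathbf v+\mathbf d$ is sent. Expanding the squares gives
\begin{equation}
i(\mathbf v,\mathbf x+\mathbf z)=nC_{EG}+\frac{\|\mathbf x\|^2+2\langle\mathbf v,\mathbf z\rangle-P\|\mathbf z\|^2}{2(1+P)}-\frac{P\langle\mathbf d,\mathbf z\rangle}{1+P}-\frac{\|\mathbf d\|^2}{2}. \label{id}
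\end{equation}
In both directions this will lead to a sum of the form
\[
G_n(\mathbf A)=\sum_{k=1}^n\frac{(E_k-P)+2A_kZ_k-P(Z_k^2-1)}{2(1+P)},
\]
where the pairs $(E_k,A_k)$ are i.i.d., independent of $\mathbf Z$, and $\E[A_k^2]=P$. The three terms in the numerator are centered and uncorrelated, with variances $\sigma_E^2$, $4P$ and $2P^2$. So the summands are i.i.d.\ with mean $0$ and variance $V_{EG2}$, and the central limit theorem gives
\begin{equation}
\Pr\left[G_n(\mathbf A)\le\sqrt{nV_{EG2}}\,\Phi^{-1}(\varepsilon')\right]\to\varepsilon'\qquad\text{for all }0<\varepsilon'<1. \label{clt}
\end{equation}

\section{Finite Blocklength Achievability Bound}\label{secach}
By \eqref{id}, the encoder should spend nearly all the harvested energy while staying near its codeword. Ours spends slightly too little for most of the block, and then spreads the surplus over the last few symbols.

\subsection{The encoder}
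Let $n$ be large, $\delta=n^{-2/5}$, $m=\lceil n^{4/5}\rceil$ and $l=n-m$. Given a codeword $\mathbf V$, define
\[
S_k=\sum_{j=1}^k\big((1-\delta)V_j^2-E_j\big),\qquad H=(-S_l)^+,\qquad \beta=\frac{H}{\sum_{k>l}V_k^2},
\]
with $\beta=0$ if the denominator vanishes. Thus $H$ is the surplus after $l$ slots. In slot $k$ the encoder asks for energy $T_k$ and uses as much of it as is available:
\[
T_k=\big(1-\delta+\beta\mathbf 1\{k>l\}\big)V_k^2,\qquad X_k=\operatorname{sgn}(V_k)\sqrt{\min\{T_k,\;B_{k-1}+E_k\}}.
\]
This rule is causal, since $\beta$ is known after slot $l$. It satisfies \eqref{buf} for every codeword and every arrival sequence. To analyze it we use the following inequality.

\begin{lem}[Kingman's Inequality]\label{king}
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ with mean $-\mu<0$ and finite variance, and let $L_k=\max_{0\le j\le k}(\xi_1+\dots+\xi_j)$. Then $\E[L_k]\le\E[\xi_1^2]/(2\mu)$.
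\end{lem}
\begin{proof}
We have $0\le L_k\le L_{k+1}=(\xi_1+L_k')^+$, where $L_k'$ is the copy of $L_k$ formed from $\xi_2,\dots,\xi_{k+1}$. Hence $\E[L_k^2]\le\E[(\xi_1+L_k')^2]=\E[\xi_1^2]-2\mu\E[L_k]+\E[L_k^2]$.
\end{proof}

\begin{lem}\label{enc}
If the $V_k$ are i.i.d.\ $\mathcal N(0,P)$ and independent of $\mathbf E$, then $\E[B_n]$ and $\E\|\mathbf X-\mathbf V\|^2$ are $O(n^{2/5})$.
\end{lem}
\begin{proof}
Let $F_k=\sum_{j\le k}(T_j-E_j)$. Then $F_k=S_k$ for $k\le l$, while for $k\ge l$,
\begin{equation}
F_k\le S_k+H=S_l^++(S_k-S_l),\quad\text{with equality a.s.\ at }k=n. \label{F}
\end{equation}
The energy refused up to slot $k$ is $R_k=\sum_{j\le k}(T_j-X_j^2)=F_k+B_k$. It increases only in slots that end with $B_k=0$. Looking at the last such increase, if there is one, we get
\[
R_n\le\max_{0\le k\le n}F_k\le\max_{0\le k\le l}S_k+\max_{l\le k\le n}(S_k-S_l).
\]
The steps of $S_k$ have mean $-\delta P$ and second moment at most $c=3P^2+\E[E_1^2]$. So Lemma \ref{king} gives $\E[R_n]\le c/(\delta P)$. By \eqref{F}, $F_n\ge S_n-S_l$ a.s., and therefore
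\[
\E[B_n]=\E[R_n]-\E[F_n]\le\frac{c}{\delta P}+m\delta P=O(n^{2/5}).
\]

For the distance, compare both $|X_k|$ and $|V_k|$ with $\sqrt{T_k}$. We have $(\sqrt{T_k}-|X_k|)^2\le T_k-X_k^2$. Since $|\sqrt{1+u}-1|\le|u|$ for $u\ge-1$, we also have $(\sqrt{T_k}-|V_k|)^2\le(\delta^2+\beta^2\mathbf 1\{k>l\})V_k^2$. Summing over $k$,
\[
\tfrac12\|\mathbf X-\mathbf V\|^2\le R_n+\delta^2\|\mathbf V\|^2+\frac{H^2}{\sum_{k>l}V_k^2}.
\]
The first two terms have means $O(n^{2/5})$ and $Pn^{1/5}$. In the third, $\E[H^2]\le\E[S_l^2]\le nc+(n\delta P)^2=O(n^{6/5})$. The denominator is independent of $H$ and is $P$ times a $\chi^2_m$ variable, so its reciprocal has mean $1/((m-2)P)$. Thus the third term also has mean $O(n^{2/5})$.
\end{proof}

\subsection{Lower bound derivation}
\begin{lem}\label{code}
Let $\mathbf V$ be as in Lemma \ref{enc} and independent of the noise. For large $n$ and every real $t$, there is a code with
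\[
\log M\ge nC_{EG}+t-n^{9/20}-2\log n
\]
and maximal probability of error at most $\Pr[G_n(\mathbf V)\le t]+O(n^{-1/20})$, uniformly in $t$.
\end{lem}
\begin{proof}
Put $\gamma=nC_{EG}+t-n^{9/20}$. Draw $M_0=\lceil e^\gamma/n\rceil$ independent codewords distributed as $\mathbf V$, and use the above encoder. The decoder looks for a unique codeword $\mathbf v$ with $i(\mathbf v,\mathbf Y)>\gamma$.

A codeword $\mathbf V'$ that was not selected is independent of $\mathbf Y$, and $\E[e^{i(\mathbf V',\mathbf y)}]=1$ for each $\mathbf y$. By Markov's inequality, some such codeword passes the test with probability at most $(M_0-1)e^{-\gamma}\le1/n$.

For the selected codeword $\mathbf V$, let $\mathbf D=\mathbf X-\mathbf V$. Since $\|\mathbf X\|^2=\sum_kE_k-B_n$, identity \eqref{id} reads
\[
i(\mathbf V,\mathbf Y)=nC_{EG}+G_n(\mathbf V)-\rho,\qquad\rho=\frac{B_n+2P\langle\mathbf D,\mathbf Z\rangle}{2(1+P)}+\frac{\|\mathbf D\|^2}{2}.
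\]
As $\mathbf Z$ is independent of $\mathbf D$, we have $\E[\langle\mathbf D,\mathbf Z\rangle^2]=\E\|\mathbf D\|^2$. Lemma \ref{enc} thus gives $\E|\rho|=O(n^{2/5})$, and so $\Pr[\rho>n^{9/20}]=O(n^{-1/20})$. Hence some codebook has average probability of error at most $\Pr[G_n(\mathbf V)\le t]+O(n^{-1/20})$. Keep its $\lceil M_0/n\rceil$ best messages. Each has probability of error at most $(1-1/n)^{-1}$ times the average.
\end{proof}

Take $t=\sqrt{nV_{EG2}}\,\Phi^{-1}(\varepsilon')$ with $\varepsilon'<\varepsilon$. By \eqref{clt}, the code of Lemma \ref{code} has maximal probability of error below $\varepsilon$ for large $n$. Letting $\varepsilon'\uparrow\varepsilon$ proves \eqref{ach}.

To deduce \eqref{achSS} we compare coefficients. Put $p=(1-\lambda)\varepsilon$ and $\Delta=\sqrt{2P^2+\sigma_E^2}/(2(1+P))$. Since $V_{EG2}-V_{EG}=(\sigma_E^2-2P^2)/(4(1+P)^2)$ and $\log(1+P)\ge P/(1+P)$,
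\[
\big|\sqrt{V_{EG2}}-\sqrt{V_{EG}}\big|\le\Delta,\qquad K_{\varepsilon,\lambda}C_{EG}\ge 2\Delta/\sqrt p.
\]
The interval $[\Phi^{-1}(\lambda\varepsilon),\Phi^{-1}(\varepsilon)]$ has standard normal measure $p$, so by Chebyshev's inequality it contains a point $z$ with $|z|\le1/\sqrt p$. Therefore
\[
\sqrt{V_{EG2}}\,\Phi^{-1}(\varepsilon)\ge\sqrt{V_{EG2}}\,z\ge\sqrt{V_{EG}}\,z-\frac{\Delta}{\sqrt p}\ge\sqrt{V_{EG}}\,\Phi^{-1}(\lambda\varepsilon)-K_{\varepsilon,\lambda}C_{EG}+\Delta.
\]
The margin $\Delta\sqrt n$ does not depend on $\lambda$ and absorbs the $o(\sqrt n)$ in \eqref{ach}. This proves part 1) of Theorem \ref{main}.

\section{Finite Blocklength Converse Bound}\label{secconv}
We may assume that $\|\mathbf X\|^2=\sum_kE_k$. Indeed, any code can be given one more slot, in which the encoder empties its buffer and which the decoder ignores. Replacing $n$ by $n+1$ does not affect the form of \eqref{conv} or \eqref{convSS}.

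Let $\mathcal D_1,\dots,\mathcal D_M$ be the disjoint decoding regions of a code with probability of error at most $\varepsilon$. Wherever $i(\mathbf x,\mathbf y)\le\gamma$ we have $W(\mathbf y|\mathbf x)\le e^\gamma Q(\mathbf y)$. Splitting according to whether $\hat U=U$ gives
\[
\Pr[i(\mathbf X,\mathbf Y)\le\gamma]\le\varepsilon+\frac1M\sum_{u=1}^Me^\gamma\int_{\mathcal D_u}Q(\mathbf y)\,d\mathbf y\le\varepsilon+\frac{e^\gamma}{M}.
\]
Now condition on $(U,\mathbf E)$, which fixes $\mathbf X$. By \eqref{id} with $\mathbf d=\mathbf 0$ and the rotation invariance of $\mathbf Z$, the conditional law of $i(\mathbf X,\mathbf X+\mathbf Z)$ depends only on $\|\mathbf X\|$. We may thus replace $\mathbf X$ by $\mathbf A=(\sqrt{E_1},\dots,\sqrt{E_n})$, which has the same norm. Since $i(\mathbf A,\mathbf A+\mathbf Z)=nC_{EG}+G_n(\mathbf A)$, taking $\gamma=nC_{EG}+t$ gives
\begin{equation}
\log M\le nC_{EG}+t-\log\big(\Pr[G_n(\mathbf A)\le t]-\varepsilon\big) \label{cv}
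\end{equation}
whenever the probability exceeds $\varepsilon$. Choose $t=\sqrt{nV_{EG2}}\,\Phi^{-1}(\varepsilon')$ with $\varepsilon'>\varepsilon$. By \eqref{clt} the last term is $O(1)$, and letting $\varepsilon'\downarrow\varepsilon$ proves \eqref{conv}.

For the sharper remainder we use the following classical result \cite[Section XVI.5]{Fe}.

\begin{lem}[Berry--Esseen Theorem]\label{be}
Let $\eta_1,\dots,\eta_n$ be i.i.d.\ with mean $\mu$, variance $s^2>0$ and $\tau=\E|\eta_1-\mu|^3<\infty$. Then for all real $u$,
\[
\Big|\Pr\Big[\sum_{k=1}^n\eta_k\le n\mu+us\sqrt n\Big]-\Phi(u)\Big|\le\frac{3\tau}{s^3\sqrt n}.
\]
\end{lem}

If $\E[E_1^3]<\infty$, the summands of $G_n(\mathbf A)$ have a finite third absolute moment, and the bound in Lemma \ref{be} is $\kappa/\sqrt n$ for a constant $\kappa$. Let $q=\Phi^{-1}(\varepsilon)$, $r=(\kappa+2)/\Phi'(q)$ and $t=\sqrt{V_{EG2}}\,(q\sqrt n+r)$. For large $n$,
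\[
\Pr[G_n(\mathbf A)\le t]\ge\Phi\Big(q+\frac r{\sqrt n}\Big)-\frac\kappa{\sqrt n}\ge\varepsilon+\frac1{\sqrt n}.
\]
Then \eqref{cv} gives \eqref{convSS}, and the proof of Theorem \ref{main} is complete.

\section{Discussion of Results and Conclusion}
For i.i.d.\ arrivals of finite variance, an infinite buffer and $0<\varepsilon<1$, Theorem \ref{main} gives $\log M^*(n,\varepsilon)=nC_{EG}+\sqrt{nV_{EG2}}\,\Phi^{-1}(\varepsilon)+o(\sqrt n)$. With unit noise variance,
\[
V_{EG2}=\frac{P(P+2)}{2(1+P)^2}+\frac{\sigma_E^2}{4(1+P)^2}.
\]
The first term is the dispersion of the ordinary AWGN channel, and the second comes from the fluctuation of the total harvest. The converse used only the constraint on total energy. Hence receiving the whole harvest in advance would not improve the second order term.

Constant arrivals give an independent check. A codeword with $\|\mathbf x\|^2\le nP$ satisfies \eqref{buf} once it is cyclically shifted to start just after a maximum of $\sum_{j\le k}(x_j^2-P)$. At least a fraction $1/n$ of the words of any AWGN code admit the same shift. So the dispersion in this case is that of the AWGN channel, in agreement with $V_{EG2}$. We mention this because the converse coefficient printed in \cite[eq.~(26)]{FTO} has $2P^2+\E[E_1^2]$ in place of $\sigma_E^2+4P+2P^2$. The check shows that this expression cannot hold for constant arrivals when $P>4$ and $\varepsilon<1/2$.

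We chose the encoder for the brevity of its analysis and have not optimized its remainder. The true third order term for random arrivals is not determined here.

\appendices
\section{Proof of Theorem \ref{counter}}
The variance is finite because $\int_2^\infty x^{-1}(\log x)^{-2}dx<\infty$. After the normalization $\sigma=1$, the density of $E_1$ is asymptotic to $a\,x^{-3}(\log x)^{-2}$ for some $a>0$. With $L=\log n$, integration gives
\begin{gather*}
\E[E_1;\,E_1>\sqrt n]=O\Big(\frac1{\sqrt n\,L^2}\Big),\qquad \E[E_1^2;\,E_1>\sqrt n]=\frac{2a+o(1)}{L},\\
\E[E_1^3;\,E_1\le\sqrt n]=O\Big(\frac{\sqrt n}{L^2}\Big).
\end{gather*}
Let $G_n'$ be $G_n(\mathbf V)$ with each $E_k$ replaced by $E_k\mathbf 1\{E_k\le\sqrt n\}$ and with $P$ unchanged. Then $G_n'\le G_n(\mathbf V)$. The summands of $G_n'$ are i.i.d., with mean $\mu_n=O(n^{-1/2}L^{-2})$, third absolute central moment $O(\sqrt n/L^2)$, and variance
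\[
s_n^2=V_{EG2}-\frac{b+o(1)}{L},\qquad b=\frac{a}{2(1+P)^2}.
\]
Put $u=\Phi^{-1}(\varepsilon)-L^{-3/2}$ and $t=n\mu_n+us_n\sqrt n$. By Lemma \ref{be},
\[
\Pr[G_n(\mathbf V)\le t]\le\Pr[G_n'\le t]\le\Phi(u)+O(L^{-2})=\varepsilon-\Theta(L^{-3/2}).
\]
So for large $n$ the code of Lemma \ref{code} has maximal probability of error at most $\varepsilon$, and $\log M^*(n,\varepsilon)\ge nC_{EG}+t-O(n^{9/20})$. Finally, since $\Phi^{-1}(\varepsilon)<0$,
\[
t=\sqrt{nV_{EG2}}\,\Phi^{-1}(\varepsilon)+\left(\frac{b\,|\Phi^{-1}(\varepsilon)|}{2\sqrt{V_{EG2}}}+o(1)\right)\frac{\sqrt n}{\log n},
\]
which proves the theorem.

\end{document}
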